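# The Exact Price of Asymptotic Optimality for Energy Allocation and Routing in Rechargeable Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Sinha, Shroff and Joo showed that a rechargeable sensor network can be run online with asymptotically optimal utility whenever each replenishment process has a mean. In this paper, we determine how far this guarantee extends when the mean may fail to exist. We keep their setting of unlimited batteries, no interference and an unknown horizon. The running average of each node's harvest may oscillate between positive limits whose ratio is at most a given $\theta>1$. Suppose that a scheme must earn a fraction $c\in[1/\theta,1]$ of the offline optimum whenever the means exist. We prove that its best asymptotic guarantee under oscillation, in the worst case over networks, is exactly $\big(\sqrt c+\sqrt{(\theta-1)(1-c)}\big)^2/\theta^2$. In particular, no online scheme guarantees more than $1/\theta$, and no asymptotically optimal one guarantees more than $1/\theta^2$. A parameter-free scheme attains $1/\theta^2$ for all $\theta$ at once. If each node allocates energy from its own harvest history and data is delivered within the slot, as in the scheme of Chen et al., the exact answer drops to $(1-c)/(\theta-1)$, which is zero at $c=1$.**

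## I. Introduction

A sensor network that lives on harvested energy must decide how fast to spend it and where to send its data before it knows what the environment will supply. Chen, Sinha, Shroff and Joo [1] gave a simple rule. Each node spends slightly less than its average harvest so far, and a static routing problem is solved in every slot. The utility approaches the offline optimum, provided only that the running averages converge. Convergence, however, cannot be confirmed from any finite history. It therefore matters what can be guaranteed when the averages keep drifting, and whether optimality in the convergent case has to be paid for in the other.

Several works treat uncertain replenishment. In [2], an online guarantee is derived from a forecast with known error bounds. Lyapunov methods give near-optimal utility under i.i.d. or Markovian harvesting [3]. In [4], a logarithmic competitive ratio is obtained for routing adversarial requests. In [5], the time needed to deliver a fixed number of bits over an acyclic network is minimized within a factor arbitrarily close to the optimal value 2, for arbitrary energy arrivals. In online resource allocation, guarantees for adversarial requests extend to adversarial replenishment when inventories are large [6], [7], while guarantees for stochastic requests do not extend without loss [7]. Algorithms with simultaneous stochastic and adversarial guarantees appear in [8], [9]. A conflict between two such guarantees was proved for budgeted allocation in [10], and Pareto-optimal trade-offs for allocation with demand advice are given in [11].

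In this work, the network and the backlogged flows are known in advance, and only the energy is uncertain. We measure the departure from the assumption of [1] by the ratio $\theta$ between the upper and lower limits of each running average. Our contributions are as follows:

1) For the architecture of [1], we find the exact trade-off between the guarantees with and without a mean. For every $\theta>1$, asymptotic optimality leaves no positive guarantee that holds on all networks.
2) We prove an upper bound for all online schemes, including centralized and randomized ones. It rests on a network in which a hidden cut is revealed only after the links that bypass it have become too slow to help.
3) We give a scheme that matches this bound along the whole trade-off curve. At the asymptotically optimal end, energy allocation needs no parameters and one bit of coordination per slot.

To our knowledge, neither trade-off was known. Three ingredients are borrowed. Our level estimator is the play operator of hysteresis theory [12], used as a lazy projection in [13]. Idling when any budget runs short is standard (see, e.g., [9]). Gradually shrinking a hidden set of resources is a classical adversary strategy [14]. Here it has to be realized by energy arrivals alone, in a fixed flow network.

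The paper is organized as follows. Section II gives the model. Section III treats local energy allocation, and Section IV treats general schemes. Section V evaluates the bounds, and Section VI concludes.

## II. System Model

We use the model of [1]. The network is $G=(\mathcal N,\mathcal L)$, time is slotted, and batteries are unlimited and initially empty. Node $i$ harvests $r_i(t)\ge0$ at the start of slot $t$. Let
$$R_i(t)=\sum_{\tau\le t}r_i(\tau),\qquad \hat r_i(t)=R_i(t)/t.$$

Flow $s$ has a source $f_s$, a destination $d_s\ne f_s$ and a utility function $U_s$. The functions $U_s$ and the rate-power function $\mu$ are continuous, concave, nondecreasing and zero at zero.

In slot $t$, node $i$ spends energy $e_i(t)$, link $(i,j)$ carries $w^d_{ij}(t)$ units for destination $d$, and flow $s$ sends $x^s(t)$ units. These quantities are nonnegative and satisfy
$$\sum_{\tau\le t}e_i(\tau)\le R_i(t),\qquad \sum_{j,d}w_{ij}^d(t)\le\mu(e_i(t)). \tag{1}$$
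Conservation of data over a horizon $T$ requires, for all $d$ and $i\neq d$,
$$\sum_{t=1}^T\Big(\sum_jw^d_{ij}(t)-\sum_jw^d_{ji}(t)-\sum_{s:f_s=i,\,d_s=d}x^s(t)\Big)\ge0. \tag{2}$$
We write $X^s(T)=\sum_{t\le T}x^s(t)$. Inequalities between vectors are componentwise.

### A. Problem Formulation

Let $J^*(T)$ be the maximum of $\sum_sU_s(X^s(T)/T)$ subject to (1) and (2), with the profile known in advance. This is Problem **A** of [1]. We exclude networks that can never produce positive utility.

An *online scheme* $\pi$ makes its decisions in slot $t$ from the network, the arrivals at all nodes up to slot $t$, and a random seed. It is not told the horizon, and it satisfies (1) and (2) at all times. Its expected utility at time $T$ is $J^\pi(T)$.

A scheme *routes within the slot* if the summand in (2) is nonnegative for every $t$. It is *local* if it routes within the slot and each $e_i(t)$ depends on the arrivals only through $r_i(1),\dots,r_i(t)$. The routing of a local scheme may be centralized. Scheme-LB of [1] is local.

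**Definition 1** *(Oscillation and performance ratio):* Let $a_i=\liminf_t\hat r_i(t)$ and $b_i=\limsup_t\hat r_i(t)$. For $\theta\geq1$, the class $\mathcal P_\theta$ consists of the profiles with $0<a_i\le b_i\le\theta a_i<\infty$ for all $i$. On a given network, set
$$\rho_\theta(\pi)=\inf_{r\in\mathcal P_\theta}\ \liminf_{T\to\infty}\frac{J^\pi(T)}{J^*(T)}.$$

Thus $\mathcal P_1$ is the class of profiles with positive means, and asymptotic optimality means $\rho_1=1$. No scheme is told $a$ or $b$.

Unless stated otherwise, we fix $\theta>1$ and $c\in[1/\theta,1]$. We ask how large $\rho_\theta$ can be made on all networks, subject to $\rho_1\ge c$. The answers for local and for general schemes will be
$$\Phi_{\rm loc}(c)=\frac{1-c}{\theta-1},\qquad 
\Phi(c)=\frac{\big(\sqrt c+\sqrt{(\theta-1)(1-c)}\big)^2}{\theta^2}.$$

As in [1], we use a static problem. Let $V(e)$ be the largest value of $\sum_sU_s(x^s)$ in one slot when data is conserved and node $i$ can transmit $\mu(e_i)$. This is a convex program, so $V$ is concave. It is also nondecreasing, with $V(0)=0$. Hence
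$$V(ke)\ge kV(e)\ \ (0\le k\le1),\qquad V(ke)\le kV(e)\ \ (k\ge1). \tag{3}$$
In particular, $V$ is positive and continuous at positive vectors.

All our schemes route in slot $t$ by solving the static problem for $e(t)$. For such schemes,
$$J^\pi(T)\ge\frac1T\sum_{t\le T}V(e(t)),\qquad J^*(T)\le V(\hat r(T)). \tag{4}$$
The first inequality is Jensen's inequality for $U_s$. For the second, average any feasible schedule over time. The average conserves data by (2), and its load on node $i$ is at most $\mu(\hat r_i(T))$ by (1) and the concavity of $\mu$. Both arguments come from [1].

### B. Profiles Used in the Upper Bounds

Fix a unit $\eta>0$ and a peak factor $\Gamma>\theta$. We generate a node's arrivals by assigning it one of two modes in each slot:
$$\textit{high}:\ R(t)=\min\{R(t-1)+\Gamma\eta,\ \theta\eta t\},\qquad
\textit{low}:\ R(t)=\max\{R(t-1),\ \eta t\}.$$
The following facts are immediate from these recursions.

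- **(F1)** For any sequence of modes, $\eta t\le R(t)\le\theta\eta t$ and $0\le r(t)\le\Gamma\eta$.
- **(F2)** A node that stays high eventually has $R(t)=\theta\eta t$. One that stays low eventually has $R(t)=\eta t$.
- **(F3)** Let a node be high on $(T_1,T]$, where $T_1\ge T_0$. Suppose that its spending is feasible through $T_1$, is at most $\Gamma\eta$ per slot afterwards, and totals at most $\theta\eta T_0$. Then its spending is feasible through $T$.

## III. Utility Maximization: Local Energy Allocation

We begin with the class of schemes that contains the solution of [1].

### A. Upper Bound

**Proposition 1:** For every $\epsilon>0$, there is a line network with one flow, $\mu(P)=\ln(1+P)$ and $U(x)=x$, on which every local scheme with $\rho_1\ge c$ has $\rho_\theta\le\Phi_{\rm loc}(c)+\epsilon$.

*Proof:* Take an integer $H\geq2$, and let $\delta=1/H$, $\Gamma=2H\theta$ and $c'=(1-\delta)^2c$. Choose $\eta$ so that $\mu(P)\ge(1-\delta)P$ for $P\le\Gamma\eta$. Choose $n$ with $\theta^{-n}\le\delta$.

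The network is $0\to1\to\dots\to n\to d$, with source $0$. Routing within the slot gives
$$x(t)\le\min_{0\le i\le n} e_i(t). \tag{5}$$

Start from any finite history of modes. Let the *reference profile* continue it with all nodes high forever. By (F2), this profile lies in $\mathcal P_1$ and has $\liminf J^*\ge(1-\delta)\theta\eta$. From $\rho_1\ge c$ and (5), for all large $t$ and all $0\le i\le n$,
$$R_i(t)=\theta\eta t,\qquad \sum_{\tau\le t}\mathbb E\,e_i(\tau)\ge c'\theta\eta t. \tag{6}$$

For a large integer $L$, consider the $H$ blocks $(kL,(k+1)L]$ with $H\le k<2H$. Node $0$ spends at most $2HL\theta\eta$ in these blocks together. So in one of them, say $(T_0,T]$, its expected spending on the reference profile is at most $2\theta\eta L\le2\delta\theta\eta T_0$.

Put $t_i=\lceil\theta^{-i}T_0\rceil$. Modify the reference profile by making node $i$ low on $(t_i,T_0]$, for $i=1,\dots,n$. By locality, node $0$ spends as before, and node $i$ spends as before through slot $t_i$.

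On the modified profile, $R_i(t_{i-1})\le\theta\eta t_i+\eta$. By (6), the expected spending of node $i$ on $(t_i,t_{i-1}]$ is therefore at most $(1-c')\theta\eta t_i+\eta$. Apply (5) with node $i$ on this interval, and with node $0$ on $[1,t_n]$ and $(T_0,T]$. As $L\to\infty$, we obtain
$$\mathbb E X(T)\le\theta\eta T_0\Big(\frac{1-c'}{\theta-1}+3\delta\Big)+O(1).$$

An offline schedule can idle through $T_0$ and then spend $\theta\eta T_0/L\le\Gamma\eta$ per slot at every node. This is feasible by (F3), so $TJ^*(T)\ge(1-\delta)\theta\eta T_0$. For small $\delta$ and large $L$, it follows that $J^\pi(T)/J^*(T)\le\Phi_{\rm loc}(c)+\epsilon$.

Now repeat the construction from the history through $T$, and continue indefinitely. The result is one deterministic profile, in $\mathcal P_\theta$ by (F1), on which the bound holds at infinitely many horizons. ■

### B. Lower Bound

Each node keeps a *level* $g_i(t)$, with $g_i(0)=0$ and
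$$g_i(t)=\text{the point of }[\hat r_i(t)/\theta,\ \hat r_i(t)]\text{ nearest to }g_i(t-1). \tag{7}$$
The level converges even when the running average does not.

**Lemma 1:** On every profile in $\mathcal P_\theta$, $g(t)$ converges to a vector $\gamma$ with $b/\theta\le\gamma\le a$. Consequently, $\limsup_T J^*(T)\le\theta V(\gamma)$.

*Proof:* Fix a node and omit its index. If $b/\theta<a$, choose a point strictly between these two numbers. It eventually lies in every interval in (7). From then on, $g$ can only move toward this point and cannot cross it, so $g$ converges. Taking limits in $\hat r/\theta\le g\le\hat r$ gives $b/\theta\le\gamma\le a$.

Suppose that $b/\theta=a$, and let $\epsilon>0$. For large $t$, the interval has its left end below $a+\epsilon$ and its right end above $a-\epsilon$. Each of the inequalities $g\le a+\epsilon$ and $g\ge a-\epsilon$ therefore persists once it holds. The first holds infinitely often because $g\le\hat r$, and the second because $g\ge\hat r/\theta$. Thus $g\to a$.

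The last claim follows from (3), (4) and $b\le\theta\gamma$. ■

We say that node $i$ *tracks* a target $z_i(t)$ if it spends the smaller of $z_i(t)$ and its available energy.

**Lemma 2:** If all nodes track targets $z(t)\to\bar z$ with $0<\bar z\le a$, then $\liminf_T\frac1T\sum_{t\le T}V(e(t))\ge V(\bar z)$.

*Proof:* Let $\tau\le T$ be the last slot in which node $i$ misses its target, if there is one. Its battery is then empty. Its total shortfall through $T$ is thus $\sum_{t\le\tau}z_i(t)-R_i(\tau)$, which is $o(T)$ because $\bar z_i\le a_i$. Hence $\sum_{t\le T}(\bar z_i-e_i(t))^+=o(T)$. By (3) and monotonicity,
$$V(e(t))\ge V(\bar z)\Big(1-\sum_i\big(1-e_i(t)/\bar z_i\big)^+\Big).$$
Summing over $t$ proves the claim. ■

Let $\alpha=\theta(1-c)/(\theta-1)\in[0,1]$. Scheme-LOC works as follows:

- *Energy allocation:* each node simulates two batteries, both fed by its whole harvest. With the first it tracks $g_i(t)$, obtaining $e_i'(t)$. With the second it tracks $\hat r_i(t)$, obtaining $e_i''(t)$. It actually spends $\alpha e_i'(t)+(1-\alpha)e_i''(t)$.
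- *Routing:* the static problem is solved for the allocated energy.

**Proposition 2:** On every network, Scheme-LOC has $\rho_1\ge c$ and $\rho_\theta\ge\Phi_{\rm loc}(c)$.

*Proof:* A convex combination of feasible allocations is feasible, and $V(e)\ge\alpha V(e')+(1-\alpha)V(e'')$. On $\mathcal P_\theta$, Lemmas 1 and 2 show that the first term contributes a ratio of at least $\alpha/\theta=\Phi_{\rm loc}(c)$. On $\mathcal P_1$, Lemma 2 and (4) show that the second contributes a further $1-\alpha$. Finally, $\alpha/\theta+1-\alpha=c$. ■

*Comment:* Scheme-LB of [1] tracks $(1-\epsilon)\hat r(t)$, so it has $\rho_1\ge1-\epsilon$ by Lemma 2. By Proposition 1, for small $\epsilon$ its guarantee on $\mathcal P_\theta$ over all networks is at most $\epsilon/(\theta-1)$. The limit $\epsilon\to0$ that makes it optimal also removes all tolerance to oscillation.

## IV. Utility Maximization: General Online Schemes

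We now allow the nodes to coordinate. Both bounds reduce to the same scalar problem. Define
$$\beta(\lambda)=\frac{(c\lambda-1)^+}{\lambda-1}\quad(1<\lambda\le\theta),\qquad\beta(1)=0.$$
Then $0\le\beta\le1$, and
$$\theta^2\Phi(c)=\inf_{1<\lambda<\theta}\big[\theta-(\theta-\lambda)\beta(\lambda)\big]. \tag{8}$$
To verify (8), put $k=\lambda-1$ and expand:
$$\frac{(\theta-\lambda)(c\lambda-1)}{\lambda-1}=c(\theta-1)+(1-c)-ck-\frac{(1-c)(\theta-1)}{k}.$$
The supremum is attained or approached at $k=\sqrt{(1-c)(\theta-1)/c}\in[0,\theta-1]$. It equals $\big(\sqrt{c(\theta-1)}-\sqrt{1-c}\big)^2\ge0$, and subtracting this from $\theta$ gives (8). In particular, $\Phi(c)\le1/\theta\le c$.

### A. Upper Bound

**Proposition 3:** For every $\epsilon>0$, there is a network with two-way links, two flows, one destination, $\mu(P)=\ln(1+P)$ and linear utilities, on which

1) every online scheme has $\rho_\theta\le1/\theta+\epsilon$;
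2) every online scheme with $\rho_1\ge c$ has $\rho_\theta\le\Phi(c)+\epsilon$.

The first statement also holds with the second flow deleted.

The proof is given in Appendix A. The network consists of parallel chains, each containing one hidden group of nodes that will be left short of energy. Switches between the chains let an offline schedule avoid all these groups. The energy arrivals disclose their positions in stages of rapidly decreasing length.

Before the disclosure that concerns a given switch, that switch is equally likely to carry data forward or backward across the hidden cut. After the disclosure, so few slots remain that the concavity of $\mu$ makes the switch nearly useless, even if it has saved all its energy. The second, less valuable flow forces a scheme with large $\rho_1$ to drain the chains beforehand.

*Comment:* The upper bounds are insensitive to several modeling choices.

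- The hard profiles have bounded arrivals, and all offline schedules in the proofs route within the slot.
- Proposition 3 also holds for schemes that buffer data at relays, with $X^s$ counting delivered data. The proof uses conservation only through two cut bounds, and such schemes satisfy both.
- The utilities can be made strictly concave, as in [1], by replacing $x$ with $k^{-1}\ln(1+kx)$. Average rates are bounded on the profiles used, so for small $k$ this changes the utilities by a factor arbitrarily close to one.

### B. Lower Bound

The matching scheme spends above its level only after the running averages have been stable for a long time. Even then, it adds only what concavity requires to secure the fraction $c$. Fix $\delta\in(0,1)$. Scheme-CO works as follows:

- *Anchoring:* slot 1 is an anchor slot. A later slot $t$ is an anchor slot if $(1-\delta)y\le\hat r(t)\le(1+\delta)y$ fails for the current $y$. In an anchor slot, set
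$$t_0=t,\quad y=\hat r(t),\quad h=g(t),\quad\lambda=V(y)/V(h),\quad\beta=\beta(\lambda),$$
with $\lambda=1$ if $V(h)=0$. Since $h\le y\le\theta h$, we have $\lambda\in[1,\theta]$.
- *Target:* slot $t$ is *steady* if $t\ge t_0/\delta$. The target is $z(t)=(1-\beta)h+\beta y$ in a steady slot, and $z(t)=g(t)$ otherwise.
- *Energy allocation:* if every node can afford its target, the slot is *active* and $e(t)=z(t)$. Otherwise, the slot is *idle* and $e(t)=0$.
- *Routing:* the static problem is solved for $e(t)$.

**Proposition 4:** On every network, Scheme-CO has $\rho_1\ge c-2\delta$ and $\rho_\theta\ge\Phi(c)-2\delta$.

The proof is given in Appendix B. For $c<1$, running the scheme with $c+2\delta$ in place of $c$ meets the requirement $\rho_1\ge c$. Since $\Phi$ is continuous, Propositions 3 and 4 show that $\Phi(c)$ is the supremum of the guarantees that hold on all networks. The next scheme covers $c=1$.

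### C. A Parameter-Free Scheme

Scheme-AND uses the allocation and routing rules of Scheme-CO with the target $z(t)=\hat r(t)$. Thus all nodes spend their running averages if all can afford to, and all wait otherwise. Its energy allocation needs only the logical AND of one bit per node.

**Proposition 5:** On every network, Scheme-AND has $\rho_\theta\ge1/\theta^2$ for all $\theta\ge1$ simultaneously.

*Proof:* Let $A(t)$ count the active slots through $t$. Suppose that $\tau$ is the last idle slot through $T$, and that node $i$ cannot afford its target in that slot. Then
$$a_i\tau-o(T)\le R_i(\tau)\le b_iA(\tau)+o(T).$$
All later slots through $T$ are active, so $A(T)\ge T/\theta-o(T)$. This also holds if no slot is idle.

An active slot $t$ has $V(e(t))\ge V(a)-o(1)$, whereas $J^*(T)\le\theta V(a)+o(1)$. The claim follows from (4). ■

The case $\theta=1$ is asymptotic optimality. Since $\Phi(1)=1/\theta^2$, no asymptotically optimal scheme has a better worst-case guarantee for any $\theta$, even if it is designed for that $\theta$.

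## V. Numerical Evaluation

Table I evaluates the two formulas. Its entries are worst-case guarantees, not simulation results.

**Table I.** Best guarantee on $\mathcal P_\theta$ subject to $\rho_1\ge c$.

| $\theta$ | $c$ | Local schemes | All schemes |
|---|---|---|---|
| 1.1 | 1 | 0 | 0.826 |
| 1.1 | 0.99 | 0.100 | 0.871 |
| 1.1 | 0.95 | 0.500 | 0.903 |
| 2 | 1 | 0 | 0.250 |
| 2 | 0.99 | 0.010 | 0.300 |
| 2 | 0.90 | 0.100 | 0.400 |
| 2 | 0.50 | 0.500 | 0.500 |

Coordination gains nothing at $c=1/\theta$, but it is essential near $c=1$. There, giving up a fraction $\epsilon$ on convergent profiles improves the general guarantee by order $\sqrt\epsilon$, and the local guarantee only by order $\epsilon$.

## VI. Conclusion

We have determined the exact trade-off between performance on replenishment profiles with a mean and on profiles whose running averages oscillate by a factor $\theta$. Over all networks, the best guarantee is $1/\theta$. It falls to $1/\theta^2$ if asymptotic optimality is required, and to zero if the scheme must also be local. Our hard networks grow as $\epsilon\to0$, and a particular network may admit better guarantees. The dependence on network size, and the trade-off when the horizon is known, remain open.

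## Appendix A: Proof of Proposition 3

*Proof:* Fix $\lambda\in(1,\theta)$ and $\delta\in(0,1/2)$. Let $K=\lceil\theta\rceil$, $q=\lceil1/\delta\rceil$ and $M=q^K$. Enumerate $\mathbb Z_q^K$ as $v_1,\dots,v_M$.

**1) The network.** A *cell* is a set of $m$ nodes, with $m$ chosen below. There is a cell $(p,\ell)$ for each *chain* $p\in\mathbb Z_q^K$ and each *layer* $\ell=0,\dots,M$. Every node of $(p,\ell)$ is linked to every node of $(p,\ell+1)$. For $\ell\ge1$, the *label* of $(p,\ell)$ is $p+v_\ell$. Each chain contains each label exactly once.

Source $f_1$ is linked to all nodes of layer $0$, source $f_2$ to all nodes of layer $1$, and the destination $d$ to all nodes of layer $M$. The utilities are
$$U_1(x)=x,\qquad U_2(x)=\nu x,\qquad \nu=\frac{\lambda-1}{\theta-1}\in(0,1).$$

For each $1\le\ell<M$ and each ordered pair of chains $p,p'$ that differ only in coordinate $j$, add a *switch of type $j$*. It consists of two linked nodes $\sigma,\sigma'$. Node $\sigma$ is linked to all of $(p,\ell)$, and node $\sigma'$ to all of $(p',\ell+1)$. Let $N$ be the total number of switches.

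Set $u_1=\delta/(2K)$. Given $u_j$, define $P_j$ by $\mu(P_j)=1/u_j$. For $j<K$, choose $0<u_{j+1}\le u_j$ so small that
$$2Ku_{j+1}\,\mu\Big(\frac{P_j}{2Ku_{j+1}}\Big)\le\frac{\delta}{2N}. \tag{9}$$
This is possible because $\mu(P)/P\to0$ as $P\to\infty$. Let $\Gamma=1/u_K>\theta$, and choose $m$ so that $\mu(P)\ge(1-\delta)P$ for $P\le\Gamma/m$. A cell that divides energy $E\le\Gamma$ evenly among its nodes can then forward $(1-\delta)E$ in one slot. No node transmits more than the energy it spends.

Each node of a type-$j$ switch harvests $P_j$ in every slot. The sources and the destination harvest the constant $\mu^{-1}(M\Gamma)$. The nodes of a cell share a mode, with $\eta=1/m$. Thus (F1)–(F3) hold for the totals of a cell with unit $1$.

Summing (2) over a node set $S$ that excludes $d$ gives the *cut bound*: the total sent by the flows with sources in $S$ is at most the net amount of data leaving $S$.

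**2) An episode.** Starting from any finite history of modes, we append three phases.

*Steady phase.* Layer $0$ is low, and all other cells are high. Continued forever, this gives a profile in $\mathcal P_1$. Eventually each cell of layer $0$ harvests $1$ per slot, and every other cell harvests $\theta$. Each chain can then carry $1-\delta$ units of flow 1 and $(1-\delta)(\theta-1)$ units of flow 2 per slot. Hence $\liminf J^*\ge(1-\delta)\lambda M$.

Suppose that $\rho_1\ge c$, and put $c'=(1-\delta)^2c$. For every sufficiently large $t_1$,
$$\mathbb E[X^1(t_1)+\nu X^2(t_1)]\ge c'\lambda Mt_1.$$
The cut bound for the set consisting of $f_1$ and layer $0$ gives $X^1(t_1)\le Mt_1$. Therefore,
$$\nu\,\mathbb EX^2(t_1)\ge(c'\lambda-1)^+Mt_1. \tag{10}$$
We end the phase at such a slot $t_1$. Since the scheme is online, (10) holds whatever follows.

*Drought phase.* All cells are low on $(t_1,T_0]$, where $T_0=\lceil\theta t_1\rceil$. By slot $T_0$, every cell has harvested exactly $T_0$.

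*Recovery phase.* Draw $\omega$ uniformly from $\mathbb Z_q^K$, independently of the scheme's seed. There are $K$ stages, and stage $j$ lasts $L_j=\lceil u_jT_0\rceil$ slots. During stage $j$, a cell of layer $\ell\geq1$ is low if its label agrees with $\omega$ in coordinates $1,\dots,j-1$. All other cells are high.

The episode ends at $T=T_0+\sum_jL_j$. For large $t_1$, we have $L_j\le2u_jT_0$ and hence $T\le(1+\delta)T_0$.

**3) An offline schedule.** The schedule idles through $T_0$ and then sends only flow 1.

In stage $j$, it uses one path for each $p$ with $(p+v_1)_j\ne\omega_j$. The path leaves $f_1$, visits $(p,0)$ and then the cells $(p^\ell,\ell)$ for $\ell=1,\dots,M$, and ends at $d$. Here $p^\ell$ agrees with $p$ outside coordinate $j$, and its remaining coordinate is determined by
$$(p^\ell+v_\ell)_j=(p+v_1)_j.$$
Consecutive cells of a path lie on one chain or are joined by a type-$j$ switch. For each $\ell$, the map $p\mapsto p^\ell$ is injective, so the $(1-1/q)M$ paths share no cells or switches. They visit no cell whose label has $j$-th coordinate $\omega_j$.

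In each slot of stage $j$, every cell on a path spends
$$E_j=\frac{\theta T_0}{KL_j}\le\frac1{u_j}\le\Gamma,$$
and the path carries $(1-\delta)E_j$. The source and the switches can support this from their current harvest. A cell spends at most $\theta T_0/K\le T_0$ in one stage, and at most $\theta T_0$ overall.

We check energy feasibility for each kind of cell.

- Cells of layer $0$ are high throughout the recovery phase, so (F3) applies.
- Cells labeled $\omega$ are never used.
- A cell whose label first differs from $\omega$ in coordinate $j$ is unused before stage $j$. Its stored energy pays for stage $j$. It is high afterwards, so (F3) applies.

Consequently, for every $\omega$,
$$TJ^*(T)\ge(1-\delta)^2\theta MT_0. \tag{11}$$

**4) The hidden cut.** Let $\ell(p)$ be the layer at which chain $p$ has label $\omega$. Define $S$ to contain both sources and all cells $(p,\ell)$ with $\ell\le\ell(p)$. For a switch from $(p,\ell)$ to $(p',\ell+1)$, put $\sigma$ in $S$ if $\ell<\ell(p)$, and put $\sigma'$ in $S$ if $\ell<\ell(p')$.

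Then $\sigma'$ is always on the same side as $(p',\ell+1)$. Node $\sigma$ is on the same side as $(p,\ell)$ unless that cell is labeled $\omega$. Thus a link crosses the cut only if its end in $S$ belongs to a cell labeled $\omega$, or if it is the middle link of a switch.

The $M$ cells labeled $\omega$ stay low after $t_1$, so each has harvested exactly $T$ by slot $T$. Together they transmit at most $MT$.

Consider a switch of type $j$. Let $\phi(t)$ be the net amount sent from $\sigma$ to $\sigma'$ in slot $t$. Its middle link contributes $\xi\sum_{t\le T}\phi(t)$ to the net outflow of $S$, where
$$\xi=\mathbf 1\{\ell<\ell(p)\}-\mathbf 1\{\ell<\ell(p')\}.$$

Condition on the seed and on $\omega_1,\dots,\omega_{j-1}$. This fixes all arrivals, and hence all $\phi(t)$, through the end of stage $j$. The chains $p$ and $p'$ agree in their first $j-1$ coordinates, and the other coordinates of $\omega$ are still uniform. Therefore $\omega-p$ and $\omega-p'$ have the same conditional law, and so do $\ell(p)$ and $\ell(p')$. The conditional mean of $\xi$ is zero. All slots through the end of stage $j$ thus contribute zero in expectation.

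If $j=K$, no slots remain. Otherwise, $D\le2Ku_{j+1}T$ slots remain, and each node of the switch has at most $P_jT$ energy to spend in them. By Jensen's inequality, it transmits at most $D\mu(P_jT/D)$. This expression is nondecreasing in $D$, so by (9) it is at most $\delta T/(2N)$.

Summing over the switches and using the cut bound, we get
$$\mathbb E[X^1(T)+X^2(T)]\le MT+\delta T\le(1+\delta)^2MT_0, \tag{12}$$
where the expectation is over both the seed and $\omega$.

**5) The ratio.** We have $X^2(T)\ge X^2(t_1)$ and $(1-\nu)/\nu=(\theta-\lambda)/(\lambda-1)$. Hence (10) and (12) give
$$\mathbb E[X^1(T)+\nu X^2(T)]\le(1+\delta)^2MT_0-\frac{\theta-\lambda}{\lambda-1}(c'\lambda-1)^+Mt_1.$$
Fix a value of $\omega$ for which the expectation over the seed satisfies this bound. Since $T_0/t_1\to\theta$, dividing by (11) yields
$$\frac{J^\pi(T)}{J^*(T)}\le\frac{(1+\delta)^2\theta-\frac{\theta-\lambda}{\lambda-1}(c'\lambda-1)^+}{(1-\delta)^2\theta^2}+o(1) \tag{13}$$
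as $t_1\to\infty$.

Append episodes indefinitely. By (F1), this defines one deterministic profile in $\mathcal P_\theta$, on which (13) holds at the end of every episode. As $\delta\to0$, the main term tends to $[\theta-(\theta-\lambda)\beta(\lambda)]/\theta^2$. Choosing first $\lambda$ by (8), and then $\delta$, proves statement 2).

For statement 1), use only (11) and (12). They require neither the second flow nor any assumption on $\rho_1$, and they give $\rho_\theta\le(1+\delta)^2/((1-\delta)^2\theta)$. ■

## Appendix B: Proof of Proposition 4

*Proof:* By concavity and the definition of $\beta$, the target in a steady slot satisfies
$$V(z)\ge\big(1+\beta\cdot(\lambda-1)\big)V(h)\ge cV(y). \tag{14}$$
By (8), and trivially at $\lambda\in\{1,\theta\}$,
$$1-\beta\cdot(1-\lambda/\theta)\ge\theta\Phi(c). \tag{15}$$
Fix a profile in $\mathcal P_\theta$.

**Case 1: finitely many anchor slots.** Every profile in $\mathcal P_1$ belongs to this case. Indeed, on such a profile a sufficiently late anchor would be so close to the positive mean that no further anchor could follow.

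From some time on, all slots are steady, the target is a fixed vector $z\le y$, and $(1-\delta)y\le\hat r(t)\le(1+\delta)y$. In particular, $y>0$. Let $A(t)$ count the active slots through $t$. If node $i$ cannot afford its target in a late slot $\tau$, then
$$(1-\delta)y_i\tau\le R_i(\tau)\le y_iA(\tau)+O(1).$$
Considering the last idle slot through $T$, if any, gives $A(T)\ge(1-\delta)T-O(1)$. Also, $J^*(T)\le(1+\delta)V(y)$ for large $T$. By (4) and (14),
$$\liminf_T\frac{J^\pi(T)}{J^*(T)}\ge c\,\frac{1-\delta}{1+\delta}\ge c-2\delta\ge\Phi(c)-2\delta.$$

**Case 2: infinitely many anchor slots.** By Lemma 1, both $g(t)$ and the current value of $h$ converge to $\gamma$. Below, error terms refer to $T\to\infty$.

Consider the window $(\delta T,T]$. All its steady slots have the same anchor, because an anchor set inside the window produces no steady slot until after $T$. Let $y,h,\lambda,\beta$ be the values at this common anchor. If the window has no steady slot, put $y=h=\gamma$, $\lambda=1$ and $\beta=0$. We claim that
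$$\sum_{t\le T}V(e(t))\ge\theta\big(\Phi(c)-2\delta\big)V(\gamma)T-o(T). \tag{16}$$

Every active slot in the window has value at least $V(\gamma)-o(1)$. If the window has no idle slot, (16) follows from $\theta\Phi(c)\le1$.

Otherwise, let $\tau$ be its last idle slot, and let $i$ be a node that cannot afford its target there. Let $B$ be the number of active slots in $(\delta T,\tau]$, and let $n$ of these be steady. Put $\kappa=y_i/h_i\in[1,\theta]$.

The targets of node $i$ have upper limit at most $\theta\gamma_i$, so it spends at most $\theta\gamma_i\delta T+o(T)$ before the window. Adding its spending inside the window and its unaffordable target gives
$$R_i(\tau)/\gamma_i\le B+\beta n(\kappa-1)+\theta\delta T+o(T). \tag{17}$$

We have two lower bounds on the same quantity. First, $R_i(\tau)\ge\tau g_i(\tau)=\tau\gamma_i-o(T)$. Second, if $n>0$, the last steady slot $t'\le\tau$ in the window has $t'\ge n$, so $R_i(\tau)\ge R_i(t')\ge(1-\delta)y_in$. With $Q=\max\{\tau,\kappa n\}$, these give
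$$R_i(\tau)/\gamma_i\ge Q-\theta\delta T-o(T). \tag{18}$$

Combining (14), (17) and (18), we obtain
$$\begin{aligned}
\frac1{V(\gamma)}\sum_{t\le\tau}V(e(t))
&\ge B+\beta n(\lambda-1)-o(T)\\
&\ge Q-\beta n(\kappa-\lambda)-2\theta\delta T-o(T)\\
&\ge\theta\Phi(c)\,\tau-2\theta\delta T-o(T).
\end{aligned}$$
The last step uses $n(\kappa-\lambda)\le\kappa n(1-\lambda/\theta)\le Q(1-\lambda/\theta)$, followed by (15) and $Q\ge\tau$.

The remaining $T-\tau$ slots are active and add at least $(T-\tau)V(\gamma)-o(T)$. Since $\theta\Phi(c)\le1$, this proves (16). Finally, Lemma 1 gives $J^*(T)\le\theta V(\gamma)+o(1)$, so (4) and (16) imply $\liminf_T J^\pi(T)/J^*(T)\ge\Phi(c)-2\delta$. ■

## References

[1] S. Chen, P. Sinha, N. B. Shroff, and C. Joo, "A Simple Asymptotically Optimal Energy Allocation and Routing Scheme in Rechargeable Sensor Networks," in *Proc. IEEE INFOCOM*, 2012.

[2] S. Chen, P. Sinha, N. B. Shroff, and C. Joo, "Finite-Horizon Energy Allocation and Routing Scheme in Rechargeable Sensor Networks," in *Proc. IEEE INFOCOM*, pp. 2273–2281, 2011.

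[3] L. Huang and M. J. Neely, "Utility Optimal Scheduling in Energy Harvesting Networks," in *Proc. ACM MobiHoc*, 2011.

[4] L. Lin, N. B. Shroff, and R. Srikant, "Asymptotically Optimal Energy-Aware Routing for Multihop Wireless Networks with Renewable Energy Sources," *IEEE/ACM Transactions on Networking*, vol. 15, no. 5, pp. 1021–1034, 2007.

[5] R. Vaze and S. R. B. Pillai, "Online Energy Harvesting Problem Over an Arbitrary Directed Acyclic Graph Network," arXiv:1908.10003, 2019.

[6] Y. Feng, R. Niazadeh, and A. Saberi, "Robustness of Online Inventory Balancing to Inventory Shocks," arXiv:2511.16044, 2025.

[7] S. Kang, Z. Liu, and R. Udwani, "A Black-Box Approach for Exogenous Replenishment in Online Resource Allocation," arXiv:2507.14812, 2025.

[8] S. R. Balseiro, H. Lu, and V. Mirrokni, "The Best of Many Worlds: Dual Mirror Descent for Online Allocation Problems," *Operations Research*, vol. 71, no. 1, pp. 101–119, 2023.

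[9] E. F. Chiefari, F. E. Stradi, and A. Marchesi, "Online Resource Allocation with Replenishable Budgets," arXiv:2609.35384, 2026.

[10] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam, "Simultaneous Approximations for Adversarial and Stochastic Online Budgeted Allocation," in *Proc. ACM-SIAM SODA*, 2012.

[11] N. Golrezaei, P. Jaillet, and Z. Zhou, "Online Resource Allocation with Convex-set Machine-Learned Advice," arXiv:2306.12282, 2023.

[12] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[13] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic Right-Sizing for Power-Proportional Data Centers," in *Proc. IEEE INFOCOM*, 2011.

[14] Y. Azar, J. Naor, and R. Rom, "The Competitiveness of On-Line Assignments," *Journal of Algorithms*, vol. 18, no. 2, pp. 221–237, 1995.
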